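# A Chain Rule Proof of the Zeta Formula for the Bethe Free Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formula of Watanabe and Fukumizu, which expresses the Hessian determinant of the Bethe free energy through the edge zeta function. Earlier proofs reduce the Hessian to a matrix on the vertices, and reduce the zeta function to the same matrix by a weighted Ihara–Bass formula. We need neither reduction. We differentiate one map, which sends parameters and messages to the moments of the beliefs, and take determinants of two block triangular matrices. No entry of the Hessian is computed and no matrix is inverted. The argument is valid at every point of the domain, and it carries over to exponential families on factor graphs.

## 1 Introduction

Belief propagation [1] computes the marginals of a graphical model on a tree by passing messages along the edges. When it is run on a graph with cycles, it is called Loopy Belief Propagation (LBP). Its fixed points can then be described either as solutions of equations for the messages or as stationary points of the Bethe free energy [2].

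Watanabe and Fukumizu [3, Theorem 3] found an exact relation between the two descriptions. Up to an explicit positive factor, the Hessian determinant of the Bethe free energy is the determinant that defines the edge zeta function. Their results on convexity, stability and uniqueness rest on this formula.

Their proof has three stages. It eliminates the edge variables from the Hessian, establishes a multivariable extension of the Ihara–Bass formula [4], and matches the two resulting matrices on the vertices. The later proofs for exponential families [5, 6, 7] keep this plan. In the recent treatment [8, Section 2.1], a Legendre transform shortens the elimination, but the passage to the zeta function still uses the weighted Ihara–Bass formula.

This paper proves the formula without these stages. We let the parameters of the model vary together with the messages, and record the moments of the beliefs and their failure to be consistent. The Jacobian determinant of this map is a product of local factors, and it equals the ratio of the two determinants that we wish to compare, up to a diagonal scaling. The proof uses only first derivatives, the chain rule and the multiplicativity of the determinant.

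Several ingredients come from earlier work. The description of LBP by reparametrizations and consistency conditions is developed in [9, 10, 11]. Our Lemma 1 is a form of the stationarity theorem of [2], and Lemma 2 is a form of the linearization of LBP in [12]; both are proved below. The closest ideas are due to Watanabe. A footnote in [6, Section 4.1] points to an intuitive explanation of the formula by Legendre duality in [5], and we claim no priority for the idea that duality underlies it. In [8, Sections 2.1 and 3.4], changes of variables show that the reduced Hessian and the Jacobian of the message equations have the same nullity, and relate the signs of their determinants. Our contribution is the factorization (11), which gives the exact formula directly.

## 2 Beliefs and the Bethe free energy

Let $G=(V,E)$ be a finite simple graph with $N$ vertices and $M$ edges, and let $d_i$ be the degree of $i$. The set $\vec E$ contains both orientations of every edge. For $e=(i\to j)$ we write $o(e)=i$, $t(e)=j$ and $\bar e=(j\to i)$. The model is the distribution on $\{\pm1\}^V$ proportional to $\exp(\sum_{ij\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i)$.

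A point $q=\{m_i,\chi_{ij}\}\in\mathbb R^{N+M}$ defines the *pseudomarginals*

$$
b_i(x_i)=\frac{1+m_ix_i}{2},\qquad
b_{ij}(x_i,x_j)=\frac{1+m_ix_i+m_jx_j+\chi_{ij}x_ix_j}{4}. \tag{1}
$$

Let $L(G)$ be the open set on which all of them are positive. The *Bethe free energy* is the function $F=F_0-\sum_i h_im_i-\sum_{ij}J_{ij}\chi_{ij}$ on $L(G)$, where

$$
F_0(q)=\sum_{ij\in E}\sum_{x_i,x_j}b_{ij}\log b_{ij}+\sum_{i\in V}(1-d_i)\sum_{x_i}b_i\log b_i .
$$

In particular, $\nabla^2F=\nabla^2F_0$.

We write the message on $e$ as $\exp(\mu_e x_{t(e)})$ with $\mu_e\in\mathbb R$. Any $(h,J,\mu)\in\mathbb R^{N+3M}$, whether a fixed point or not, defines the fields

$$
\theta_i=h_i+\sum_{t(e)=i}\mu_e,\qquad \lambda_e=\theta_{t(e)}-\mu_e, \tag{2}
$$

and the *beliefs*, which are the probability distributions

$$
p_i(x_i)\propto\exp(\theta_ix_i),\qquad
p_{ij}(x_i,x_j)\propto\exp(J_{ij}x_ix_j+\lambda_{j\to i}x_i+\lambda_{i\to j}x_j). \tag{3}
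$$

The map that we shall differentiate is $\Psi:\mathbb R^{N+3M}\to\mathbb R^{N+3M}$, $(h,J,\mu)\mapsto(m,\chi,r)$, where

$$
m_i=\mathrm E_{p_i}[x_i],\qquad
\chi_{ij}=\mathrm E_{p_{ij}}[x_ix_j],\qquad
r_{i\to j}=\mathrm E_{p_j}[x_j]-\mathrm E_{p_{ij}}[x_j]. \tag{4}
$$

The equation $r=0$ says that the beliefs are consistent, which is the fixed point condition of LBP.

Derivatives of $\Psi$ are covariances. Indeed, for a distribution $p\propto\exp(\sum_k a_k\phi_k)$ on a finite set, the quotient rule gives

$$
\frac{\partial\,\mathrm E_p[\phi_k]}{\partial a_l}=\mathrm{Cov}_p[\phi_k,\phi_l]. \tag{5}
$$

## 3 Zeta function and the Jacobian of the beliefs

### 3.1 Edge zeta function

Given weights $\boldsymbol u=(u_e)_{e\in\vec E}$, put $\mathcal U=\mathrm{diag}(u_e)$ and

$$
\mathcal M_{e,e'}=\begin{cases}1&\text{if } t(e')=o(e)\text{ and }e'\ne\bar e,\\ 0&\text{otherwise.}\end{cases}
$$

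A *closed geodesic* is a closed walk $(e_1,\dots,e_k)$ in which no edge is followed, cyclically, by its reverse. A *prime cycle* is a closed geodesic, taken up to rotation, that is not a power of a shorter one. Write $g(\mathfrak p)$ for the product of the weights along a prime cycle $\mathfrak p$. For small $\boldsymbol u$, the *edge zeta function* is $\zeta_G(\boldsymbol u)=\prod_{\mathfrak p}(1-g(\mathfrak p))^{-1}$.

We recall the standard argument for its determinant expression [13]. The trace of $(\mathcal{UM})^k$ is the total weight of the closed geodesics of length $k$. The $n$-th power of a prime cycle of length $\ell$ accounts for $\ell$ closed geodesics of length $n\ell$. Hence, with absolute convergence for small $\boldsymbol u$,

$$
-\log\det(I-\mathcal{UM})=\sum_{k\ge1}\frac{\mathrm{tr}\,(\mathcal{UM})^k}{k}
=\sum_{\mathfrak p}\sum_{n\ge1}\frac{g(\mathfrak p)^n}{n}=\log\zeta_G(\boldsymbol u).
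$$

For arbitrary $\boldsymbol u$, the symbol $\zeta_G(\boldsymbol u)^{-1}$ denotes the polynomial continuation $\det(I-\mathcal{UM})$.

### 3.2 Main formula

**Theorem 1** ([3], Theorem 3). *Let $q=\{m_i,\chi_{ij}\}$ be any point of $L(G)$, and put*

$$
u_{i\to j}=\frac{\chi_{ij}-m_im_j}{1-m_j^2}.
$$

*Then*

$$
\zeta_G(\boldsymbol u)^{-1}=\det(I-\mathcal{UM})
=2^{2N+4M}\det(\nabla^2F)\prod_{ij\in E}\prod_{x_i,x_j}b_{ij}(x_i,x_j)\prod_{i\in V}\prod_{x_i}b_i(x_i)^{1-d_i}. \tag{6}
$$

The next three lemmas find the free energy, the matrix $I-\mathcal{UM}$ and the positive factor in the map $\Psi$. We write $v_i=1-m_i^2$, which is the variance of $x_i$ under both $b_i$ and $b_{ij}$.

**Lemma 1.** *There is a smooth map $\mu^*:L(G)\to\mathbb R^{2M}$ such that the beliefs at $z(q):=(\nabla F_0(q),\mu^*(q))$ are the pseudomarginals (1). In particular,*

$$
\Psi(\nabla F_0(q),\mu^*(q))=(q,0)\qquad\text{for all }q\in L(G). \tag{7}
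$$

*Proof.* Expand $\log b_i$ in the basis $1,x_i$ and $\log b_{ij}$ in the basis $1,x_ix_j,x_i,x_j$. This puts the pseudomarginals in the form (3), with coefficients $\theta,J,\lambda$ that are smooth in $q$. The equations (2) are solved by

$$
\mu^*_e=\theta_{t(e)}-\lambda_e,\qquad h_i=(1-d_i)\theta_i+\sum_{t(e)=i}\lambda_e .
$$

It remains to show that $(h,J)=\nabla F_0(q)$. A probability vector $b$ satisfies $\sum \mathrm db=0$. Thus $\mathrm d\sum b\log b=\sum(\log b)\,\mathrm db$, and the constant term of $\log b$ contributes nothing. Therefore

$$
\begin{aligned}
\mathrm dF_0&=\sum_{ij\in E}\big(J_{ij}\,\mathrm d\chi_{ij}+\lambda_{j\to i}\,\mathrm dm_i+\lambda_{i\to j}\,\mathrm dm_j\big)+\sum_{i\in V}(1-d_i)\theta_i\,\mathrm dm_i\\
&=\sum_{ij\in E}J_{ij}\,\mathrm d\chi_{ij}+\sum_{i\in V}h_i\,\mathrm dm_i. \qquad\square
\end{aligned}
$$

**Lemma 2.** *Let $\mathcal V=\mathrm{diag}(v_{t(e)})_{e\in\vec E}$. At $z(q)$,*

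$$
\frac{\partial r}{\partial\mu}=\mathcal V\,(I-\mathcal{UM}). \tag{8}
$$

*Proof.* Let $e=(i\to j)$, and vary $\mu$ with $h$ and $J$ fixed. By (5),

$$
\mathrm dr_e=v_j\,\mathrm d\theta_j-v_j\,\mathrm d\lambda_e-(\chi_{ij}-m_im_j)\,\mathrm d\lambda_{\bar e}.
$$

By (2), we have $\theta_j-\lambda_e=\mu_e$ and $\lambda_{\bar e}=h_i+(\mathcal M\mu)_e$. Hence $\mathrm dr_e=v_j\big(\mathrm d\mu_e-u_e(\mathcal M\,\mathrm d\mu)_e\big)$. $\square$

**Lemma 3.** *At $z(q)$, the Jacobian matrix $\Psi'$ satisfies*

$$
\det\Psi'=\prod_{i\in V}v_i\ \prod_{ij\in E}\Big(4^4\prod_{x_i,x_j}b_{ij}(x_i,x_j)\Big). \tag{9}
$$

*Proof.* Put $y_{i\to j}=\mathrm E_{p_{ij}}[x_j]$. Then $\Psi$ is the composition

$$
(h,J,\mu)\longmapsto(\theta,J,\lambda)\longmapsto(m,\chi,y)\longmapsto(m,\chi,r). \tag{10}
$$

The first arrow consists of the two triangular substitutions (2), and the last is the triangular substitution $r_e=m_{t(e)}-y_e$. Each of these two arrows has determinant $(-1)^{2M}=1$. The middle arrow acts separately on each vertex and each edge. By (5), its derivative is block diagonal, with a block $v_i$ for each vertex and a block $\Sigma_{ij}$ for each edge. Here $\Sigma_{ij}$ is the covariance matrix of $(x_ix_j,x_i,x_j)$ under $b_{ij}$.

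To find $\det\Sigma_{ij}$, let $H$ be the $4\times4$ matrix whose columns list the values of $1,x_ix_j,x_i,x_j$. Then $H^TH=4I$, so $(\det H)^2=4^4$. Center the last three columns under $b_{ij}$ by subtracting multiples of the first. The resulting matrix $H_0$ has the same determinant, and $H_0^T\,\mathrm{diag}(b_{ij})\,H_0=\mathrm{diag}(1,\Sigma_{ij})$. Thus $\det\Sigma_{ij}=4^4\prod_{x_i,x_j}b_{ij}(x_i,x_j)$. $\square$

*Proof of Theorem 1.* At $z(q)$ we have

$$
\Psi'\begin{bmatrix}\nabla^2F&0\\[2pt] \partial\mu^*/\partial q&I_{2M}\end{bmatrix}
=\begin{bmatrix}I_{N+M}&\partial(m,\chi)/\partial\mu\\[2pt] 0&\mathcal V\,(I-\mathcal{UM})\end{bmatrix}. \tag{11}
$$

The first block column is the derivative of (7), and the second is given by (8). Taking determinants,

$$
\det\Psi'\,\det(\nabla^2F)=\det(I-\mathcal{UM})\prod_{i\in V}v_i^{d_i}.
$$

Insert (9), divide by $\prod_i v_i^{d_i}>0$, and use $v_i=4\,b_i(1)\,b_i(-1)$. Since $\sum_i(1-d_i)=N-2M$, the numerical factor is $4^{4M}4^{N-2M}=2^{2N+4M}$. This is (6). $\square$

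The proof makes no assumption on the degrees or on the rank of the Hessian. Since $\Psi'$ is invertible, (11) also shows that $\nabla^2F$ and $I-\mathcal{UM}$ have the same nullity, in agreement with [8].

## 4 Application to general factor graphs

The same argument proves the extension in [5, 6], which covers multinomial and Gaussian models. This section is not needed for Theorem 1.

Replace the edges by finitely many factors $\alpha\subset V$, and let $d_i$ count the factors containing $i$. Each vertex carries an exponential family with a vector statistic $\phi_i(x_i)$. Each factor carries one with statistic $\phi_\alpha=(\phi_{\langle\alpha\rangle},(\phi_i)_{i\in\alpha})$. As in [6, Section 2.2.1], we assume the following:

- Natural parameters range over the interior of their domain.
- The covariance matrices $\Sigma_i$ of $\phi_i$ and $\Sigma_\alpha$ of $\phi_\alpha$ are invertible.
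- The $x_i$-marginal of each member of the family at $\alpha\ni i$ belongs to the family at $i$.

We use three standard facts about such families, also recalled there. Equation (5) holds. The map from natural to expectation parameters is a diffeomorphism onto an open set. The negative entropy $\varphi=\mathrm E_p[\log p]$, as a function of the expectation parameter, has the natural parameter as its gradient.

Let $L$ be the open set of $q=\{m_i,\chi_\alpha\}$ for which each $m_i$ is the expectation parameter of some $b_i$, and each $(\chi_\alpha,(m_i)_{i\in\alpha})$ is that of some $b_\alpha$. By the last assumption, $b_i$ is the $x_i$-marginal of $b_\alpha$. The Bethe free energy $F$ differs by a linear function from $F_0=\sum_\alpha\varphi_\alpha+\sum_i(1-d_i)\varphi_i$. There is one message $\mu_{\alpha\to i}$, of the dimension of $\phi_i$, for each pair $i\in\alpha$. The role of $\mathcal{UM}$ is taken by the operator

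$$
(\mathcal K\mu)_{\alpha\to i}=\sum_{j\in\alpha\setminus i}\Sigma_i^{-1}\,\mathrm{Cov}_{b_\alpha}[\phi_i,\phi_j]\sum_{\beta\ni j,\ \beta\ne\alpha}\mu_{\beta\to j}.
$$

**Theorem 2** ([6], Theorem 11). *At every point of $L$,*

$$
\det(I-\mathcal K)=\det(\nabla^2F)\prod_\alpha\det\Sigma_\alpha\prod_{i\in V}(\det\Sigma_i)^{1-d_i}.
$$

*Proof.* Put $\theta_i=h_i+\sum_{\alpha\ni i}\mu_{\alpha\to i}$ and $\lambda_{\alpha\to i}=\theta_i-\mu_{\alpha\to i}$. Let $p_i$ and $p_\alpha$ have natural parameters $\theta_i$ and $(J_\alpha,(\lambda_{\alpha\to i})_{i\in\alpha})$. On the open set where these parameters lie in their domains, define $\Psi$ by

$$
m_i=\mathrm E_{p_i}[\phi_i],\qquad \chi_\alpha=\mathrm E_{p_\alpha}[\phi_{\langle\alpha\rangle}],\qquad r_{\alpha\to i}=\mathrm E_{p_i}[\phi_i]-\mathrm E_{p_\alpha}[\phi_i].
$$

Given $q\in L$, take the natural parameters $\theta,J,\lambda$ of the $b_i$ and $b_\alpha$. They correspond to $\mu^*_{\alpha\to i}=\theta_i-\lambda_{\alpha\to i}$ and $h_i=(1-d_i)\theta_i+\sum_{\alpha\ni i}\lambda_{\alpha\to i}$. The gradient formula for $\varphi$ gives $(h,J)=\nabla F_0(q)$, so (7) holds.

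At this point, with $h$ and $J$ fixed, (5) gives

$$
\mathrm dr_{\alpha\to i}=\Sigma_i\,\mathrm d\mu_{\alpha\to i}-\sum_{j\in\alpha\setminus i}\mathrm{Cov}_{b_\alpha}[\phi_i,\phi_j]\,\mathrm d\lambda_{\alpha\to j}
=\Sigma_i\big((I-\mathcal K)\,\mathrm d\mu\big)_{\alpha\to i}.
$$

Hence (11) holds with $\mathcal K$ in place of $\mathcal{UM}$, where $\mathcal V$ has one diagonal block $\Sigma_i$ for each pair $i\in\alpha$.

The first and last arrows of (10) both have determinant $(-1)^{\dim\mu}$, so $\det\Psi'=\prod_i\det\Sigma_i\prod_\alpha\det\Sigma_\alpha$. Also $\det\mathcal V=\prod_i(\det\Sigma_i)^{d_i}$. Taking determinants in (11) completes the proof. $\square$

## 5 Concluding remarks

Equation (11) explains why a determinant of size $N+M$ is proportional to one of size $2M$. The matrix $\mathcal V(I-\mathcal{UM})$ is a diagonal block of $\Psi'$, and $\nabla^2F$ is the complementary block of its inverse. The formula is therefore an instance of Jacobi's identity for complementary minors [14, Section 0.8.4], and (11) follows the classical proof of that identity.

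The earlier proofs also yield a determinant of size $N$, which is useful in its own right. Our argument does not produce that determinant, and shows that it is not needed to connect the Bethe free energy with the zeta function.
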